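# The Price of Foresight in a Water Reservoir System: A Kraft Inequality for Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing rules tell the operator of a reservoir system where to release from when inflows are perfectly correlated. This paper removes that assumption and measures the operator against a clairvoyant who knows all future inflows. We consider any tree-shaped river network of $N$ initially full reservoirs with one downstream demand site, nonnegative inflows and no conveyance limits. An explicit policy with capacities $K_j$ delivers at least as much as a clairvoyant with capacities $C_j$, on every inflow sequence and over every horizon, whenever $\sum_j e^{1-K_j/C_j}\le 1$. Without extra storage, it sustains a fraction $1/(1+\ln N)$ of the clairvoyant's yield. For identical reservoirs in parallel, the best possible fraction is exactly $1/H_N$, where $H_N$ is the harmonic number. For every parallel system, the factor by which total storage must grow to replace foresight equals the entropy of the capacity shares, up to lower-order terms. If inflows stay within a factor $\rho$ of known proportions, a fraction $1/(2.15+\ln\rho)$ of the yield can be guaranteed for any $N$. This logarithm is unavoidable, whereas the balancing rule can lose a factor of order $\rho^{1/3}$.

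**Key words:** Water resource management, operating rules, value of foresight, competitive analysis

## 1. Introduction

A city downstream of several reservoirs does not care which of them supplies its water. The operator does. Water held in one reservoir may be spilled next winter while another reservoir stays half empty, and the operator must decide where to make room before knowing where the rain will fall. Planning studies often avoid this difficulty by optimizing over a known inflow record. The resulting yields are optimistic (Draper 2001), and under a changing climate the record is a poor guide to how optimistic they are.

Caro et al. (2024) study this decision for parallel reservoirs whose inflows are fixed multiples of one random variable with an ambiguous distribution. Their Proposition 7 prescribes *balancing*: release first from the reservoirs that need the least of that common inflow to fill. They name imperfect correlation as a direction for future research, note that the proposition does not extend naturally even to reservoir-specific multiplicative noise, and call for other policies.

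We ask what any policy can guarantee once perfect correlation is dropped. We make no probabilistic assumption, allow reservoirs in series as well as in parallel, and compare the operator with a clairvoyant on each inflow sequence. We measure the gap both by the yield that the operator must give up and by the storage that the operator must add. Both turn out to be logarithmic in the number of reservoirs and independent of the horizon. The policy that achieves this assigns each reservoir a water value that decays exponentially with its storage, and releases the cheapest water first.

The classical rules for parallel reservoirs are the New York City rule (Clark 1950) and the space rule (Bower et al. 1962). As reviewed by Lund and Guzman (1999), they are derived from the expected spill over one refill season. We know of no guarantee for them over many seasons with general inflows.

The closest mathematical results concern packet switches, which correspond to identical reservoirs in parallel. With equal resources, the best guaranteed fraction of the clairvoyant's *total* throughput tends to $1-1/e$ for many queues (Azar and Litichevskey 2006, Bienkowski 2014). This still permits periods with no delivery. Bar-Noy et al. (2003) and Fleischer and Koga (2004) show that a factor $\Theta(\log N)$ in buffer space is needed to avoid overflow when the clairvoyant avoids it. Our clairvoyant may spill without limit. Albers and Schmidt (2005) and Kim (2004) study throughput with enlarged buffers. In view of this work, we claim no novelty for the logarithmic order in the identical parallel case. The new questions are the exact constant, unequal capacities, river networks and partial correlation.

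Several of our tools have earlier sources. Exponential prices are standard in online load balancing (Aspnes et al. 1997). Invariants over subsets that produce harmonic numbers appear in the cup game of Dietz and Sleator (1987). The basic move in our lower bounds, a drought followed by a refill of the fullest reservoirs and a recursion on them, is also that of Bienkowski (2014).

The paper makes four contributions.

1. **A Kraft Inequality for Storage** (Section 3.1): On every river tree and for arbitrary inflows, capacities with $\sum_j e^{1-K_j/C_j}\le1$ fully replace foresight. With unchanged capacities, foresight is worth at most a factor $1+\ln N$ in yield.
2. **Imperfect Correlation** (Section 3.2): Under multiplicative noise with known range $\rho$, foresight is worth at most a factor $2.15+\ln\rho$, whatever the number of reservoirs. Balancing can be exponentially worse.
3. **Constant Demand** (Section 3.3): For a constant demand of at most $1/e$ of total storage, the factor is at most one plus the logarithm of the years of supply that the system can store.
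4. **Lower Bounds** (Section 4): For every parallel system with arbitrary inflows, we determine the loss in yield and the extra storage up to lower-order terms, and exactly when capacities are equal. The worst-case dependence on $\rho$ is determined up to a constant factor.

Section 5 evaluates the bounds for the Sacramento River Basin, and Section 6 concludes. The proofs are in the Electronic Companion (EC).

## 2. Model Formulation

Let $V=\{1,\dots,N\}$ be the set of reservoirs. Reservoir $j$ discharges into $d(j)\in V\cup\{0\}$, where $0$ is the demand site, and following $d$ from any reservoir leads to $0$. The system is *parallel* if $d\equiv0$. Capacities are positive and net of minimum levels. Inflows are nonnegative and net of evaporation. We write $z(A)=\sum_{j\in A}z_j$ and $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

All reservoirs start full, and each year $t$ has two seasons. In the *dry season*, a demand $D_t\ge0$ is revealed and releases $r_j\ge0$ are chosen. Storage moves from $S_j$ to

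$$S_j^+=S_j+\sum_{i:\,d(i)=j}r_i-r_j,$$

which must lie between zero and the capacity. The delivery $X_t=S(V)-S^+(V)$ may not exceed $D_t$. In the *wet season*, an inflow vector $\xi_t$ is revealed. From the headwaters down, each reservoir receives its own inflow and the spill from upstream, and spills whatever exceeds its capacity. Spill that reaches the demand site is lost.

A *policy* chooses releases deterministically from the past and the current demand. A *plan* is any feasible sequence of releases, chosen with knowledge of all demands and inflows.

### 2.1. Performance measures

Throughout, plans use capacities $C=(C_1,\dots,C_N)$ and inflows $\xi_t$.

**DEFINITION 1.** A policy for the same system *guarantees the factor* $R\ge1$ if, over any horizon, it delivers $D_t$ in every year whenever some plan can deliver $RD_t$ in every year. The *price of foresight* is the infimum of the factors that can be guaranteed.

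For constant demand, this says that the policy's firm yield is at least $1/R$ times the perfect-foresight firm yield. To treat extra storage as well, we let the *operator* have capacities $K$ and inflows $\kappa\xi_t$, where $\kappa\ge1$.

**DEFINITION 2.** The operator's policy *matches the clairvoyant* if, for all demands and inflows, every plan with deliveries $\hat X_t\le D_t$, and every $T$,

$$\sum_{t\le T}X_t\ \ge\ \sum_{t\le T}\hat X_t .$$

The case $\kappa=1$ describes a pure storage expansion. The case $K=RC$, $\kappa=R$ is the original system with all volumes multiplied by $R$. A policy that matches the clairvoyant in that case therefore guarantees the factor $R$ after rescaling. When inflows are restricted, both definitions refer to the restricted class.

Matching holds path by path. With linear shortage costs, the operator's cost up to any horizon, even a random one, is at most that of any policy for capacities $C$ up to the same horizon. The comparison thus holds under every inflow distribution that an adverse nature might select.

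### 2.2. Guide curve policies

Fix weights $m_j>0$. For a *water value* $\mu>0$, define

$$g_j(\mu)=C_j\max\{0,\ln(m_j/\mu)\},\qquad W(\mu)=\sum_{j\in V}C_j\min\{1,\mu/m_j\}.$$

For a trial value $\mu$, proceed from the headwaters down. Each reservoir keeps up to $\min\{g_j(\mu),K_j\}$ of the water it holds or receives, and releases the rest. The resulting delivery is continuous and nondecreasing in $\mu$. It is zero for small $\mu$ and equals $S(V)$ for large $\mu$.

The *guide curve policy* uses a value $\mu^*$ at which the delivery is $\min\{D_t,S(V)\}$. Each decision is a one-dimensional search based only on current storage and demand.

## 3. Model Analysis

### 3.1. Managing arbitrary inflows

We begin with a condition that can be checked one reservoir at a time.

**LEMMA 1.** *Suppose that for each $j$ there is $\mu_j>0$ with $K_j\ge g_j(\mu_j)+W(\mu_j)$. Then, on every river tree and for every $\kappa\ge1$, the guide curve policy matches the clairvoyant.*

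A suitable choice of weights gives our first main result.

**PROPOSITION 1.** *Suppose that*

$$\sum_{j\in V}e^{\,1-K_j/C_j}\le1. \tag{1}$$

*Then, on every river tree and for every $\kappa\ge1$, the guide curve policy with $m_j=C_je^{K_j/C_j-1}$ matches the clairvoyant.*

Condition (1) is Kraft's inequality from coding theory (see Cover and Thomas 2006), with the relative enlargements $K_j/C_j-1$ as code lengths. It does not involve the layout of the river.

Let $p_j=C_j/C(V)$, and let $\mathrm{Ent}=\sum_jp_j\ln(1/p_j)$ be the entropy of these shares. Let $n$ be the largest number of reservoirs whose capacities lie in an interval $(c,2c]$.

**COROLLARY 1.** *On every river tree and for arbitrary inflows:*

*(i) capacities of total size $(1+\mathrm{Ent})\,C(V)$ suffice to match the clairvoyant with $\kappa=1$;*

*(ii) the price of foresight is at most $1+\ln N$;*

*(iii) the price of foresight is at most $\ln n+\ln\ln(4n)+4$.*

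By part (iii), only reservoirs of comparable size create a serious need for foresight.

### 3.2. Managing imperfectly correlated inflows

Inflows in one basin are far from arbitrary. We now consider a bounded version of the multiplicative noise mentioned by Caro et al. (2024), with no independence across years or reservoirs.

**Assumption 1.** There are known constants $a_j>0$ and $\rho\ge1$ such that, in each year, some $\Gamma_t\ge0$ satisfies $\Gamma_ta_j\le\xi_{t,j}\le\rho\,\Gamma_ta_j$ for all $j$.

Perfect correlation is the case $\rho=1$. The weights will now depend on how long each reservoir takes to refill. Call a set of reservoirs *closed* if it contains every reservoir upstream of any of its members. Starting from $A_0=\emptyset$, let $A_k$ be a closed strict superset of $A_{k-1}$ that maximizes

$$\tau_k=\frac{C(A_k\setminus A_{k-1})}{a(A_k\setminus A_{k-1})},$$

and continue until $A_k=V$. The *refill time* of $j\in A_k\setminus A_{k-1}$ is $T_j=\tau_k$. This is the decomposition of Sidney (1975) from scheduling. In a parallel system it gives $T_j=C_j/a_j$.

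**PROPOSITION 2.** *Let Assumption 1 hold, and let $R>1$ solve $e^{R-1}-R=\rho$. On every river tree, with $K=RC$ and $\kappa=R$, the guide curve policy with $m_j=T_j^{R/(R-1)}$ matches the clairvoyant. The price of foresight is therefore at most*

$$R=1+\ln(\rho+R)\le2.15+\ln\rho .$$

This second main result does not depend on the number, sizes or layout of the reservoirs. Like balancing, the policy draws first on reservoirs that refill quickly. Unlike balancing, it responds to refill times only through their logarithms.

This difference matters. The balancing rule releases from the nonempty reservoirs with the smallest ratio $\delta_j$ of empty space to $a_j$, equalizing these ratios as far as possible.

**PROPOSITION 3.** *For each $\rho\ge8$, there is a parallel system of two reservoirs in which, under Assumption 1, the balancing rule guarantees no factor $R\le\rho^{1/3}/2$.*

### 3.3. Managing a constant demand

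With equal weights, the guide curves are a common fraction of capacity. For constant demand, this policy has a guarantee that involves neither $N$ nor $\rho$.

**PROPOSITION 4.** *Consider any river tree and any inflow sequence, and let $0<Y\le C(V)/e$. If some plan delivers $Y\big(1+\ln(C(V)/Y)\big)$ in every year, then the equal-weight policy, with the same capacities and inflows and demand $Y$, delivers $Y$ in every year.*

## 4. Lower Bounds

The bounds in this section apply to all policies.

### 4.1. Arbitrary inflows

**PROPOSITION 5.** *Consider a parallel system and any $\kappa\ge1$. Suppose that a policy with capacities $K$ meets all demand whenever some plan does. Then every set $A$ of reservoirs, whose capacities $C_j$ in decreasing order are $c_1\ge\dots\ge c_k$, satisfies*

$$K(A)\ \ge\ \sum_{r=1}^kc_r(1+H_{r-1}).$$

*If all $C_j$ are equal, this holds even when the demand is known to equal $C_1$ in every year.*

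Together with Corollary 1, this determines both measures for each individual system.

**COROLLARY 2.** *Consider any parallel system with arbitrary inflows.*

*(i) The least total storage that matches the clairvoyant, divided by $C(V)$, lies between $\mathrm{Ent}-\ln(1+\mathrm{Ent})$ and $\mathrm{Ent}+1$.*

*(ii) The price of foresight lies between $\ln n-\ln2$ and $\ln n+\ln\ln(4n)+4$.*

For equal capacities, no gap remains.

**PROPOSITION 6.** *If all $C_j$ are equal, the equal-weight policy with $K=H_NC$ matches the clairvoyant on every river tree, for every $\kappa\ge1$. For $N$ identical reservoirs in parallel, the price of foresight is exactly $H_N$.*

The largest price of foresight over all systems of $N$ reservoirs thus lies between $H_N$ and $1+\ln N$. These differ by less than $0.43$.

### 4.2. Imperfectly correlated inflows

**PROPOSITION 7.** *Let $k\ge0$ be an integer, and consider $2^{k+1}$ identical parallel reservoirs under Assumption 1 with equal $a_j$. Their price of foresight is at least*

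$$\frac{k+2}{4(1+2^k/\rho)}.$$

For $k=\lfloor\log_2(\rho/\ln\rho)\rfloor$, this bound is $(\tfrac14-o(1))\log_2\rho$. Hence, for large $\rho$, the worst price under Assumption 1 lies between $0.36\ln\rho$ and $2.15+\ln\rho$.

## 5. Case Study: Sacramento River Basin

We illustrate the bounds with the parameters of Caro et al. (2024). No back-test is attempted. Net of minimum levels, Shasta, Trinity and Folsom hold 3.550, 1.969 and 0.839 million acre-feet (maf), so $\mathrm{Ent}=0.956$.

For arbitrary inflows, Proposition 5 and Corollary 1 show that replacing foresight takes between 1.50 and 1.96 times the present storage. With the present storage, the guide curve policy secures at least 47% of the perfect-foresight firm yield on every inflow sequence, and no policy can guarantee 67%. Starting full and facing a demand of 4.482 maf, the policy behind Corollary 1(ii) releases about 1.987, 1.655 and 0.839 maf.

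These figures describe the worst inflow sequence. On a typical record, the gap may be much smaller.

## 6. Conclusion

Without perfect correlation, an operator cannot in general keep up with a clairvoyant. On a river tree with one demand site, however, the gap is only logarithmic, and a policy driven by a single water value attains the optimal order.

Three questions remain open. We do not know whether $H_N$ bounds the price of foresight for unequal capacities. The leading constant under multiplicative noise is undetermined, and our bound does not tend to one as $\rho\to1$. Finally, our guarantees compare deliveries over a common horizon. They do not say that the operator's reservoirs return to full as early as the clairvoyant's, so they do not bound the cost of the operator's own full-to-full cycle.

## EC.0. Notation for the EC

An *exit* of a closed set $A$ is a reservoir $j\in A$ with $d(j)\notin A$. Removing an exit leaves a closed set. Unions and intersections of closed sets are closed. No other reservoir discharges into a closed set, which gives two facts for both the operator and the plan.

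- **(F1)** In a dry season, the storage of a closed set does not rise. It is unchanged if none of its exits releases.
- **(F2)** In a wet season, no reservoir's storage falls. The storage of a closed set rises by at most its own inflow, and by exactly that amount if none of its exits ends the season full.

A *state* consists of the operator's storage $0\le S\le K$ and the plan's storage $0\le O\le C$. Put $\Delta=O(V)-S(V)$ and $w_j(\mu)=\min\{1,\mu/m_j\}$, so that $g_j=-C_j\ln w_j$ and $W=\sum_jC_jw_j$.

Fix a floor $\mu_0\ge0$, which is zero except in the proof of Proposition 4. A pair $(A,\mu)$ is *admissible* if $A$ is closed, $\mu>0$ and $\mu\ge\mu_0$. If $\mu_0=0$, we also admit $(V,0)$, with $g_j(0)=\infty$ and $W(0)=0$. Define

$$\Phi(A,\mu)=O(A)-S(A)+\sum_{j\notin A}\big(C_j-g_j(\mu)\big)-W(\mu),$$

and let $\Psi$ be the maximum of $\Phi$ over admissible pairs. The maximum exists because $\Phi(A,\cdot)$ is continuous, is constant for large $\mu$, and tends to $-\infty$ as $\mu\downarrow0$ unless $A=V$. Evaluating $\Phi$ at $A=\emptyset$ with large $\mu$, and at $(V,\mu_0)$, gives

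$$\Psi\ge0,\qquad\Psi\ge\Delta-W(\mu_0). \tag{EC.1}$$

A maximizer with the smallest $|A|$ is called *critical*. A superscript $+$ marks values after a dry season.

## EC.1. Auxiliary results

**LEMMA EC.1.** *Let $(A,\mu)$ be critical.*

*(i) Every exit $j$ of $A$ has $S_j<g_j(\mu)$.*

*(ii) If $\Psi>\Delta$, then $\mu>0$ and some reservoir $j$ has $S_j>g_j(\mu)$.*

*Proof.* (i) This is trivial for $\mu=0$. Otherwise, minimality of $|A|$ gives

$$0>\Phi(A\setminus\{j\},\mu)-\Phi(A,\mu)=C_j-O_j+S_j-g_j(\mu)\ge S_j-g_j(\mu).$$

(ii) Since $\Phi(V,\cdot)\le\Delta$, the set $B=V\setminus A$ is nonempty and $\mu>0$. Let $U=\{j:m_j>\mu\}$. The right derivative of $\Phi(A,\cdot)$ at $\mu$ is nonpositive. Multiplying it by $\mu$ gives

$$C(B\cap U)\le\sum_{j\in U}C_jw_j(\mu).$$

As $w_j(\mu)=1$ outside $U$, it follows that $C(B)\le W(\mu)$. Hence $\Delta<\Psi\le O(A)-S(A)-\sum_{j\in B}g_j(\mu)$. This rearranges to $S(B)>O(B)+\sum_{j\in B}g_j(\mu)$, and $O(B)\ge0$. □

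**LEMMA EC.2.** *Suppose that one of the following holds:*

*(a) in every state, no exit of a critical pair is full for the operator;*

*(b) $K=RC$, and $m_i\ge m_{d(i)}$ whenever $d(i)\ne0$.*

*Then a dry season under the guide curve policy gives $\Psi^+\le\max\{\Psi,\Delta^+\}$, whatever the plan releases. Under (a), a wet season never increases $\Psi$.*

*Proof.* Assume $\Psi^+>\Delta^+$, and let $(A,\mu)$ be critical after the dry season. By Lemma EC.1(ii), some $i$ has $g_i(\mu)<S_i^+\le g_i(\mu^*)$. Therefore $\mu>\mu^*$.

Suppose that an exit $j$ of $A$ releases water for the operator. Then $S_j^+=\min\{g_j(\mu^*),K_j\}$. Lemma EC.1(i) gives $S_j^+<g_j(\mu)\le g_j(\mu^*)$, so $S_j^+=K_j<g_j(\mu^*)$. This contradicts (a). Under (b), the inequality $g_i(\mu^*)>K_i$ holds at $j$ and at every reservoir upstream of $j$. By induction from the headwaters, none of these releases, again a contradiction.

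Thus (F1) gives $S^+(A)=S(A)$ and $O^+(A)\le O(A)$. Hence $\Psi^+=\Phi^+(A,\mu)\le\Phi(A,\mu)\le\Psi$.

For the last claim, let $(A,\mu)$ be critical after a wet season. By (a) and (F2), $S(A)$ rose by $\kappa\xi(A)$, while $O(A)$ rose by at most $\xi(A)$. So $\Phi(A,\mu)$ did not increase. □

**LEMMA EC.3.** *Let $\mu_0=0$. If (a) or (b) holds and no permitted wet season increases $\Psi$ in any state, then the guide curve policy matches the clairvoyant.*

*Proof.* In the state $S=O=0$, Lemma EC.1(ii) gives $\Psi\le\Delta=0$. A sufficiently large inflow, which Assumption 1 also permits, turns this state into the initial one. So $\Psi=0$ initially.

Let $G$ be the operator's cumulative delivery minus the plan's. We show by induction that $\Psi\le G$, which gives $G\ge0$ by (EC.1). Wet seasons preserve the inequality. In a dry season, $\Delta\le\Psi\le G$ gives

$$\Delta^+=\Delta+X_t-\hat X_t\le G^+.$$

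If $X_t=D_t$, then $G^+\ge G$, and Lemma EC.2 gives $\Psi^+\le G^+$. If $X_t<D_t$, then $S^+=0$, and Lemma EC.1(ii) gives $\Psi^+\le\Delta^+\le G^+$. □

**LEMMA EC.4.** *Let $b_j=C_j/T_j$, with the refill times of Section 3.2. Every closed set $A$ has $b(A)\le a(A)$. Every level set $L=\{j:T_j>s\}$ is closed and has $b(L)=a(L)$.*

*Proof.* We have $\tau_{k+1}\le\tau_k$, since otherwise $A_{k+1}$ would have been a better choice at step $k$. Each level set is therefore one of the $A_k$. On each block $P_k=A_k\setminus A_{k-1}$, we have $b(P_k)=a(P_k)$ by definition.

If $A$ is closed, so is $A_{k-1}\cup(A\cap A_k)$. Maximality of $\tau_k$ gives $C(A\cap P_k)\le\tau_k\,a(A\cap P_k)$. Divide by $\tau_k$ and sum over $k$. □

## EC.2. Proofs

*Proof of Lemma 1.* By Lemmas EC.2 and EC.3, it suffices to verify (a). Suppose that $(A,\mu)$ is critical and an exit $j$ has $S_j=K_j$. By Lemma EC.1(i), $g_j(\mu)>K_j\ge g_j(\mu_j)$, so $\mu<\mu_j$. The functions $g_i$ are nonincreasing and $W\ge0$, so $\Phi(A,\mu_j)\ge\Phi(A,\mu)-W(\mu_j)$. Removing $j$ gives

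$$\Phi(A\setminus\{j\},\mu_j)\ge\Phi(A,\mu)-W(\mu_j)+K_j-g_j(\mu_j)\ge\Psi .$$

This contradicts the minimality of $|A|$. □

*Proof of Proposition 1.* By (1), $W(\mu)\le\mu\sum_jC_j/m_j\le\mu$. Also by (1), $K_j\ge C_j$, so $g_j(C_j)=K_j-C_j$. Apply Lemma 1 with $\mu_j=C_j$. □

*Proof of Corollary 1.* For (i), use $K_j=C_j(1+\ln(1/p_j))$ in (1). For (ii), use $K_j=C_j(1+\ln N)$.

For (iii), put $\lambda=\ln(4n)>1$, $\eta=1/\lambda$ and $m_i=C_i^{1+\eta}$. Given $s>0$, group the capacities into the intervals $(2^us,2^{u+1}s]$, $u\in\mathbb Z$. Each interval contains at most $n$ of them. Using $1-2^{-\eta}\ge\eta/2$, we get

$$W(s^{1+\eta})=\sum_{C_i\le s}C_i+\sum_{C_i>s}s\,(s/C_i)^\eta\le2ns+\frac{ns}{1-2^{-\eta}}\le4n\lambda s .$$

Take $s=C_j/(4n\lambda)$ and $\mu_j=s^{1+\eta}$. Then

$$\frac{g_j(\mu_j)+W(\mu_j)}{C_j}\le(1+\eta)(\lambda+\ln\lambda)+1=\lambda+\ln\lambda+2+\frac{\ln\lambda}{\lambda}.$$

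Since $\ln4+2+1/e<4$, this is below $\ln n+\ln\lambda+4$. Apply Lemma 1. □

*Proof of Proposition 2.* Write $q=R/(R-1)$, so that $m_j=T_j^q$. By Lemma EC.4, condition (b) holds. By Lemma EC.3, it remains to show that a wet season does not increase $\Psi$. Let $(A,\mu)$ be critical after the season.

*Step 1: Reduction to an inequality between catchments.* Let $I$ consist of those $j\in A$ such that $j$ and all reservoirs of $A$ downstream of $j$ end the season full for the operator. Let $J=A\setminus I$. Then $J$ is closed and none of its exits is full. By (F2), $S(A)$ rose by at least $R\xi(J)$, and $O(A)$ rose by at most $\xi(I)+\xi(J)$. By Assumption 1, $\Phi(A,\mu)$ did not increase provided that

$$\rho\,a(I)\le(R-1)\,a(J). \tag{EC.2}$$

*Step 2: Comparison with higher water values.* For $\nu\ge0$, let $L_\nu=\{j:g_j(\nu)>RC_j\}$. This is a level set of the refill times. Every member of $I$ is, or lies upstream of, a full exit of $A$. Such an exit belongs to $L_\mu$ by Lemma EC.1(i), so $I\subseteq L_\mu$. Put

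$$Z=L_\mu\setminus J=I\cup(L_\mu\setminus A),\qquad h_j(\nu)=\max\{0,\,RC_j-g_j(\nu)\}.$$

We claim that, for all $\nu>0$,

$$\sum_{j\in Z}h_j(\nu)\le\sum_{j\in Z\cup J}C_jw_j(\nu). \tag{EC.3}$$

For $\nu\le\mu$, the left side is zero. For $\nu>\mu$, consider the closed set $A'=J\cup(A\cap L_\nu)$. It is obtained from $A$ by removing the full reservoirs $I\setminus L_\nu$. Since $(A,\mu)$ is a maximizer and $O\le C$,

$$0\ge\Phi(A',\nu)-\Phi(A,\mu)\ge\sum_{j\in I}h_j(\nu)+\sum_{j\notin A}\big(g_j(\mu)-g_j(\nu)\big)-\sum_{j\in V}C_j\big(w_j(\nu)-w_j(\mu)\big).$$

We bound the terms in three groups.

- For $j\in L_\mu\setminus A$, we have $g_j(\mu)-g_j(\nu)\ge h_j(\nu)$.
- For $j\notin A\cup L_\mu$, we have $g_j(\mu)-g_j(\nu)\ge C_j(w_j(\nu)-w_j(\mu))$, because the logarithm has slope at least one on $(0,1]$.
- For $j\in A\cup L_\mu=Z\cup J$, we have $w_j(\nu)-w_j(\mu)\le w_j(\nu)$.

Substituting these bounds proves (EC.3).

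*Step 3: Averaging.* Set $\nu=\ell^q$, so that $w_j=\min\{1,(\ell/T_j)^q\}$. Then

$$\int_0^\infty C_jw_j(\ell^q)\,\frac{d\ell}{\ell^2}=b_j\Big(\frac1{q-1}+1\Big)=R\,b_j .$$

The function $\ell\mapsto h_j(\ell^q)$ vanishes up to $T_je^{1-R}$, has derivative $qC_j/\ell$ from there to $T_j$, and is constant afterwards. Integration by parts gives

$$\int_0^\infty h_j(\ell^q)\,\frac{d\ell}{\ell^2}=q\,(e^{R-1}-1)\,b_j .$$

Integrate (EC.3) against $d\ell/\ell^2$ and divide by $q$. The result is $(e^{R-1}-1)\,b(Z)\le(R-1)\big(b(Z)+b(J)\big)$. By the definition of $R$, this says that $\rho\,b(Z)\le(R-1)\,b(J)$.

Finally, Lemma EC.4 gives $b(J)\le a(J)$ and

$$a(I)\le a(Z)=a(L_\mu)-a(L_\mu\cap J)\le b(L_\mu)-b(L_\mu\cap J)=b(Z).$$

This proves (EC.2). For the numerical bound, note that $e^{x-1}-x$ increases on $x\ge1$. At $x=2.15+\ln\rho$, it exceeds $3.15\rho-2.15-\ln\rho\ge\rho$. □

*Proof of Proposition 3.* Let $F=\rho^{1/3}/2$, $C=(1,F)$ and $a=(1,2F^2)$. Repeat years with demand $1$ and inflow $(1,2F^2/\rho)$, which satisfies Assumption 1 with $\Gamma_t=1/\rho$. A plan that uses only reservoir 1 starts every year full.

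Let $1\le R\le F$, and give the operator $K=RC$ and $\kappa=R$. Its first reservoir refills every year, and its second receives at most $2F^3/\rho=1/4$. We always have $\delta_2\le RF/(2F^2)\le1/2$. So, unless reservoir 2 is emptied, balancing takes at most $1/2$ from reservoir 1.

Reservoir 2 therefore loses at least $1/4$ per year until it is emptied. At the start of the following year, the operator holds at most $F+1/4$. A demand of $F+1$ is then met by the plan but not by the operator. □

*Proof of Proposition 4.* Let $R=\ln(C(V)/Y)\ge1$. Rescale the operator to $K=RC$, $\kappa=R$ and demand $RY$. The plan delivers $(R+1)Y$. Take $m_j=1$ and $\mu_0=e^{-R}$, so that $W(\mu_0)=Y$.

Every admissible $\mu$ has $g_j(\mu)\le K_j$, so (a) follows from Lemma EC.1(i). As in Lemma EC.3, $\Psi=0$ initially. Suppose that $\Psi=0$ at the start of a year. By (EC.1), $\Delta\le Y$. Since $O(V)\ge(R+1)Y$, the operator holds at least $RY$ and meets its demand. Then $\Delta^+=\Delta-Y\le0$. By Lemma EC.2, $\Psi$ stays zero through both seasons. □

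*Proof of Proposition 5.* Let $E(A)=\sum_{r=1}^kc_rH_{r-1}$. For $k\ge2$,

$$(k-1)E(A)=\sum_{i\in A}E(A\setminus\{i\})+C(A)-c_1. \tag{EC.4}$$

Indeed, $c_1$ has coefficient zero on both sides. For $r\ge2$, the coefficient of $c_r$ on the right is $(r-1)H_{r-2}+(k-r)H_{r-1}+1=(k-1)H_{r-1}$.

Call a finite history of demands and inflows *complete* if some plan meets all its demands and ends full. An *$A$-extension* of a complete history is a complete continuation, possibly empty, whose new inflows enter only $A$. To *flood* a set means to give each member $j$ the inflow $C_j$ and all other reservoirs nothing. Let $y=K-S$ be the operator's empty space.

Along $A$-extensions, $y(V\setminus A)$ is nondecreasing and bounded. Given $\varepsilon>0$, every complete history therefore has a *settled* $A$-extension, meaning that no further $A$-extension raises $y(V\setminus A)$ by more than $\varepsilon$. Further $A$-extensions remain settled. After a settled history, the operator takes at most $\varepsilon$ of a demand $D\le C(A)$ from outside $A$, because flooding $A$ afterwards would produce an $A$-extension.

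We claim that every complete history has $A$-extensions with $y(A)\ge E(A)-\varepsilon$, for every $\varepsilon>0$. The proof is by induction on $k$, and the case $k=1$ is trivial.

For $k\ge2$, pass to a settled history, and let $M$ be the supremum of $y(A)$ over its $A$-extensions. Choose one with $y(A)\ge M-\varepsilon$, and present the demand $D=C(A)-c_1$. After the dry season,

$$y^+(A)\ge M+D-2\varepsilon .$$

For any $i\in A$, a plan can serve $D$ from $A\setminus\{i\}$, so flooding that set gives a complete history. Apply the induction hypothesis to $A\setminus\{i\}$. Reservoir $i$ receives nothing in the meantime, so

$$M\ge y_i^++E(A\setminus\{i\})-\varepsilon .$$

The vector $y^+$ does not depend on $i$, because the release precedes the flood. Summing over $i$ and using (EC.4) gives $(k-1)M\ge(k-1)E(A)-(k+2)\varepsilon$. The chosen extension thus has $y(A)\ge E(A)-5\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows.

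Now apply the claim after a settled history, and present the demand $C(A)$. This gives $K(A)\ge y^+(A)\ge E(A)+C(A)-2\varepsilon$. Let $\varepsilon\downarrow0$.

If all capacities are equal, every demand used is a positive multiple of $C_1$. It can be presented as consecutive years of demand $C_1$ with no inflow between them. The same proof then applies within the class of constant-demand histories. □

*Proof of Corollary 2.* The upper bounds are in Corollary 1. For the lower bounds, we use Proposition 5 and $H_{r-1}\ge\ln r$.

(i) The case $N=1$ is trivial. Otherwise, order the shares so that $p_1\ge\dots\ge p_N$, and let $\Lambda=\sum_rp_r\ln r$. Then $K(V)/C(V)\ge1+\Lambda$. The remaining estimate is of the type proved by Alon and Orlitsky (1994). Since $p_r\le1/r$, we have $\Lambda\le\mathrm{Ent}$. Let $s=1+1/\mathrm{Ent}$. Gibbs' inequality for the distribution proportional to $r^{-s}$, together with $\sum_rr^{-s}\le s/(s-1)$, gives

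$$\mathrm{Ent}\le s\Lambda+\ln(1+\mathrm{Ent})\le\Lambda+1+\ln(1+\mathrm{Ent}).$$

(ii) Let $A$ consist of $n$ reservoirs with capacities in $(c,2c]$, and draw a rank $r$ with probability $c_r/C(A)\le2/n$. Then $r$ stochastically dominates a uniform variable on $(0,n/2)$. Proposition 5 with $K=RC$ gives $R\ge1+\mathbb E\ln r\ge\ln(n/2)$. □

*Proof of Proposition 6.* The lower bound follows from Proposition 5, since $\sum_{r\le N}(1+H_{r-1})=NH_N$.

For the upper bound, let $C_j=m_j=1$ and $K_j=H_N$. For a closed set $A$, put $u=N-|A|$, and choose $\mu_A$ with $g_j(\mu_A)=H_N-H_u$. Admit only the pairs $(A,\mu_A)$, and replace $\Phi$ by

$$\Phi(A,\mu_A)=O(A)-S(A)-u\,(H_N-H_u).$$

This equals $\Delta$ at $A=V$ and zero at $A=\emptyset$, so (EC.1) holds with $\mu_0=0$.

Removing an exit $j$ changes $\Phi$ by $S_j-O_j+1-(H_N-H_u)\ge S_j-g_j(\mu_A)$. This proves Lemma EC.1(i). If $\Phi(A,\mu_A)>\Delta$, then $S(V\setminus A)>u(H_N-H_u)$, which proves Lemma EC.1(ii). Since $g_j(\mu_A)\le K_j$, condition (a) holds.

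The proofs of Lemmas EC.2 and EC.3 use only these properties and the fact that $\Phi$ is $O(A)-S(A)$ plus a term independent of the state. They therefore apply unchanged. □

*Proof of Proposition 7.* Let $C_j=a_j=1$. Consider a policy that guarantees the factor $R$, rescaled to $K=RC$ and $\kappa=R$. A *flood* of a set now gives inflow $1$ to its members and $1/\rho$ to all other reservoirs. All other wet seasons have no inflow. This satisfies Assumption 1. Let $y_j$ be the operator's total release from $j$ since $j$ was last flooded, or since the start if it never was.

We construct procedures $Q_k(A)$ for nature. Each applies when $2^{k+1}$ divides $|A|$ and some plan has met all demand so far and is full on $A$. Write $y^0$ for the value of $y$ at the start. The procedure uses $2^k-1$ floods, all of subsets of $A$. It ends after a dry season, with a partition of $A$ into pairs such that:

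1. for every set $A'$ containing one member of each pair, the plan can be continued to serve all new demand from $A$ and end full on $A\setminus A'$;
2. $y(V)\ge y^0(V\setminus A)+(k+2)|A|/4$.

The procedure $Q_0(A)$ presents the demand $|A|/2$ and pairs $A$ arbitrarily.

For $Q_{k+1}(A)$, first run $Q_k(A)$. Let $A'$ contain the member of each pair with the smaller $y_j$, and flood $A'$. Some plan is now full on $A$. The flood erases at most half of $y(A)$. In terms of the values just before the flood, the new total is at least

$$\tfrac12\big(y(V)+y(V\setminus A)\big)\ge y^0(V\setminus A)+(k+2)|A|/8 ,$$

and all of it lies outside $A'$. Next run $Q_k(A')$. By property 2, this brings the total to at least $y^0(V\setminus A)+(k+2)|A|/4$.

Finally, pair $A\setminus A'$ arbitrarily and present the demand $|A|/4$. The plan is still full on $A\setminus A'$, so it can serve this demand from either member of each new pair. These pairs, together with those of $Q_k(A')$, satisfy properties 1 and 2 for $k+1$. The number of floods is $2(2^k-1)+1=2^{k+1}-1$.

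Run $Q_k(V)$ from the initial state. At its end, some reservoir has $y_j\ge(k+2)/4$. That reservoir held at most $R$ when $y_j$ was last reset, and it has since received at most $2^kR/\rho$. Hence $(k+2)/4\le R(1+2^k/\rho)$. □
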